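# A Short Proof of the Volume Formula for Small Balls in Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the Dai–Liu–Rider formula for the volume of a chordal ball of radius at most one in a real or complex Grassmann manifold. The ball consists of $p$-dimensional planes in $n$-space and its center is a $q$-dimensional plane, where $1\le p\le q\le n$. The original proof uses the joint density of the principal angles, a Selberg integral and three cases. Here a random plane is built one unit vector at a time. The conditional densities telescope to a classical matrix density, and the volume becomes an average over a Euclidean ball. One computation then gives the leading constant (in its later, corrected form), the second-order coefficient, the exact cases and two-sided bounds.

## I. Introduction

Let $\mathbb L$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ accordingly. The $p$-dimensional subspaces, or planes, of $\mathbb L^n$ form the *Grassmann manifold* $\mathcal G_{n,p}(\mathbb L)$. Codes in this manifold serve as signal constellations and beamforming codebooks in multi-antenna systems. The standard packing and distortion bounds for such codes depend on one quantity, the volume $\mu(B(\delta))$ of a ball of radius $\delta$ in the chordal distance.

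This volume has been studied by several methods. It is computed for complex lines in [1], and estimated for fixed $p$ and large $n$ in [2]. Dai, Liu and Rider [3, Theorem 1], [4] found the first two terms of its small-radius expansion for both fields and all dimensions, allowing a center of dimension $q\ge p$. Their proof quotes the joint density of the principal angles with its normalizing constant. It evaluates two integrals by Selberg's second generalization of the beta integral, and it treats three ranges of $(p,q)$ separately.

Other approaches either keep the angle density or give less. Pitaval, Wei, Tirkkonen and Corander [5] combine that density with Fourier inversion and Andréief's identity to reach all radii in the complex case. In the real case the squared distance is Pillai's trace statistic, which Khatri and Pillai [6] treated by zonal polynomials. The leading term can also be obtained from a tangent-space approximation and the total volumes of Grassmann manifolds. This is done in [7] for the complex case with $p=q$, and in [8, Lemma 2.4] for the real case with the geodesic distance. Such an approximation does not by itself give the second coefficient or the cases of equality.

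The contribution of this paper is a proof of the whole formula that never passes to angle coordinates. Specifically:

1. The expansion is proved for both fields and all $1\le p\le q\le n$ by one argument. Its analytic inputs are the scalar beta distribution, the volume of a Euclidean ball and a linear change of variables.
2. For $\delta\le 1/2$, the relative remainder is shown to be $O(\delta^4)$ with a constant that depends only on $\beta$ and $q-p$.
3. For $\delta\le1$, the exact cases and the two-sided bounds of [3] follow from the same identity. The exponent in the bounds is reduced by a factor of $p$.

The proof goes through the density of a rectangular block of a random orthogonal or unitary matrix. That density is classical: see [9], [10, Ch. 7] for the real case and [11] for complex square blocks. Treating a matrix one column at a time, with a square-root substitution at each step, is the device by which Hua evaluated integrals over matrix balls [12, Ch. 2]. Neither is claimed as new, and the density is proved here in full. The point of this paper is that the chordal ball is a Euclidean ball in the entries of the block, so that no difficult integral remains.

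Section II fixes the notation. Section III states the volume formula and its corollaries, Section IV recovers the distortion bounds of [3], and Section V concludes. The proof of the volume formula is in Appendix A.

## II. Preliminaries

Throughout, $1\le p\le q\le n$ and
$$
m=n-q,\qquad N=\beta p(n-q),\qquad a=\tfrac\beta2(q-p+1)-1. \tag{1}
$$
The symbol $\dagger$ denotes the conjugate transpose, $\|\cdot\|$ is the Frobenius norm, and $\mathbf S\succ0$ means that $\mathbf S$ is positive definite. Densities on $\mathbb L^k$ are taken with respect to Lebesgue measure on $\mathbb R^{\beta k}$. The unit ball of $\mathbb R^k$ has volume $\pi^{k/2}/\Gamma(\frac k2+1)$.

### A. Metric and Measure

Let $P\in\mathcal G_{n,p}(\mathbb L)$ and $Q\in\mathcal G_{n,q}(\mathbb L)$ have orthonormal bases given by the columns of $\mathbf U$ and $\mathbf V$. The singular values of $\mathbf V^\dagger\mathbf U$ are the cosines of the principal angles $\theta_1,\dots,\theta_p$. Let $\mathbf T\in\mathbb L^{m\times n}$ have orthonormal rows and kernel $Q$. The *chordal distance* $d_c$ then satisfies
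$$
d_c^2(P,Q)\triangleq\sum_{i=1}^p\sin^2\theta_i=p-\|\mathbf V^\dagger\mathbf U\|^2=\|\mathbf T\mathbf U\|^2. \tag{2}
$$

The measure $\mu$ is the unique probability measure on $\mathcal G_{n,p}(\mathbb L)$ invariant under the orthogonal or unitary group. To sample from it, choose $\mathbf u_1,\dots,\mathbf u_p$ in turn, each uniform among the unit vectors orthogonal to its predecessors. This procedure is invariant, so the span of $\mathbf U=[\mathbf u_1,\dots,\mathbf u_p]$ has law $\mu$.

### B. Quantization

A code is a finite set $\mathcal C\subset\mathcal G_{n,p}(\mathbb L)$. For a uniform source $Q\in\mathcal G_{n,q}(\mathbb L)$, the distortion and the *distortion rate function* are
$$
D(\mathcal C)=\mathrm E\Big[\min_{P\in\mathcal C}d_c^2(P,Q)\Big],\qquad D^*(K)=\inf_{|\mathcal C|=K}D(\mathcal C).
$$

## III. Metric Balls in the Grassmann Manifold

Fix $Q\in\mathcal G_{n,q}(\mathbb L)$ and let
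$$
B(\delta)=\{P\in\mathcal G_{n,p}(\mathbb L):\ d_c(P,Q)\le\delta\}.
$$
By invariance, $\mu(B(\delta))$ does not depend on $Q$. It therefore equals $\Pr(d_c(P,Q)\le\delta)$ for independent uniform $P$ and $Q$. The same holds for a ball of $q$-planes around a fixed $p$-plane, so the two kinds of ball have equal volume.

**Theorem 1** (the formula of [3], [4]). *Let $1\le p\le q\le n$ and $0<\delta\le1$. Then*
$$
\mu(B(\delta))=c_{n,p,q,\beta}\,\delta^{\beta p(n-q)}\Big(1+c^{(1)}_{n,p,q,\beta}\,\delta^2+O(\delta^4)\Big), \tag{3}
$$
*where*
$$
c_{n,p,q,\beta}=\frac1{\Gamma\big(\frac\beta2p(n-q)+1\big)}\prod_{i=1}^p\frac{\Gamma\big(\frac\beta2(n-i+1)\big)}{\Gamma\big(\frac\beta2(q-i+1)\big)} \tag{4}
$$
*and*
$$
c^{(1)}_{n,p,q,\beta}=-\Big(\frac\beta2(q-p+1)-1\Big)\frac{\frac\beta2p(n-q)}{\frac\beta2p(n-q)+1}=-\frac{aN}{N+2}. \tag{5}
$$
*For $\delta\le1/2$, the constant implied in (3) depends only on $a$.*

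*Proof.* See Appendix A. ∎

The proof establishes an exact identity. If $q<n$, $0<\delta\le1$, and $\mathbf X$ is uniform in the Euclidean ball $\{\mathbf X\in\mathbb L^{m\times p}:\|\mathbf X\|<1\}$, then
$$
\mu(B(\delta))=c_{n,p,q,\beta}\,\delta^N\;\mathrm E\big[\det(\mathbf I-\delta^2\mathbf X\mathbf X^\dagger)^a\big]. \tag{6}
$$
Two consequences are immediate.

**Corollary 1.** *Let $0<\delta\le1$. If $\mathbb L=\mathbb C$ and $q=p$, or if $\mathbb L=\mathbb R$ and $q=p+1$, then $\mu(B(\delta))=c_{n,p,q,\beta}\,\delta^N$.*

**Corollary 2.** *Let $0<\delta\le1$. The ratio $\mu(B(\delta))/(c_{n,p,q,\beta}\,\delta^N)$ lies between $1$ and $(1-\delta^2)^a$, where the latter is read as a limit at $\delta=1$.*

*Proof.* For $q=n$ the ratio is $1$. Otherwise apply (6). The cases of Corollary 1 are those with $a=0$. Corollary 2 holds because the determinant lies in $[1-\delta^2,1]$, by (10) below. ∎

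The corresponding bound in [3, Corollary 2] has exponent $pa$ in place of $a$.

*Remark 1 (the form of the constant).* Put $G(k)=\prod_{j=1}^k\Gamma(\beta j/2)$, with $G(0)=1$. Then
$$
\prod_{i=1}^p\frac{\Gamma\big(\frac\beta2(n-i+1)\big)}{\Gamma\big(\frac\beta2(q-i+1)\big)}
=\frac{G(n)\,G(q-p)}{G(n-p)\,G(q)}
=\prod_{i=1}^{n-q}\frac{\Gamma\big(\frac\beta2(n-i+1)\big)}{\Gamma\big(\frac\beta2(n-p-i+1)\big)}.
$$
Hence (4) agrees with both branches of the constant in [4, Eq. (6)]. It also agrees with the first and last of the four branches in the earlier preprint [3, Eq. (8)]. The two middle branches there have their denominators interchanged and are incorrect as printed, as the next example shows.

*Example 1.* Let $\mathbb L=\mathbb C$, and let $(n,p,q)$ be $(4,1,2)$ or $(4,2,3)$. In either case $d_c^2$ is distributed as the squared norm of two coordinates of a uniform unit vector in $\mathbb C^4$. This law is $\mathrm{Beta}(2,2)$, so
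$$
\mu(B(\delta))=3\delta^4\big(1-\tfrac23\delta^2\big),\qquad 0<\delta\le1,
$$
in agreement with (4) and (5). The middle branches of [3, Eq. (8)] give $3/2$ in place of $3$.

## IV. Quantization Bounds

The main use of the volume formula in [3] is to bound the distortion rate function. The deduction, by a union bound and random codes, is due to those authors. It is included in condensed form for completeness.

**Theorem 2** ([3]). *Fix $1\le p\le q<n$ and write $c=c_{n,p,q,\beta}$. As $K\to\infty$,*
$$
\frac N{N+2}\,(cK)^{-2/N}(1+o(1))\le D^*(K)\le\frac2N\,\Gamma\Big(\frac2N\Big)(cK)^{-2/N}(1+o(1)).
$$

*Proof.* See Appendix B. ∎

## V. Conclusion

For $q<n$, the chordal distance from a uniform $p$-plane to a fixed $q$-plane is the Euclidean norm of an $(n-q)\times p$ random matrix. This accounts for each part of the small-ball formula. The exponent $N$ is the real dimension of the matrix space. The leading constant is the density of the matrix at the origin times the volume of the unit ball. The second coefficient is $-a$ times the mean squared norm of a point in that ball.

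## Appendix

### A. Proof of Theorem 1

If $q=n$, then $d_c=0$ and $\mu(B(\delta))=1$, while (4) and (5) equal $1$ and $0$. Assume from now on that $m=n-q\ge1$.

#### 1) One unit vector

**Lemma 1.** *Let $d>m$ and let $\mathbf v$ be uniform on the unit sphere of $\mathbb L^d$. Let $\mathbf A\in\mathbb L^{m\times d}$ satisfy $\mathbf S=\mathbf A\mathbf A^\dagger\succ0$. Then $\mathbf z=\mathbf A\mathbf v$ has density*
$$
\gamma_d\,\frac{\det(\mathbf S-\mathbf z\mathbf z^\dagger)^{b}}{(\det\mathbf S)^{b+\beta/2}},
\qquad b=\tfrac\beta2(d-m)-1,\qquad
\gamma_d=\frac{\Gamma(\frac\beta2d)}{\pi^{\beta m/2}\,\Gamma\big(\frac\beta2(d-m)\big)}, \tag{7}
$$
*on the set where $\mathbf S-\mathbf z\mathbf z^\dagger\succ0$, and density zero elsewhere.*

*Proof.* The rows of $\mathbf S^{-1/2}\mathbf A$ are orthonormal, so $\mathbf w=\mathbf S^{-1/2}\mathbf z$ is distributed as the first $m$ coordinates of $\mathbf v$. Write $\mathbf v$ as a standard Gaussian vector divided by its norm. This shows that $\mathbf w$ is rotation invariant and that $t=\|\mathbf w\|^2$ has the beta density
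$$
\frac{\Gamma(\frac\beta2d)}{\Gamma(\frac\beta2m)\,\Gamma\big(\frac\beta2(d-m)\big)}\;t^{\beta m/2-1}(1-t)^b,\qquad 0<t<1.
$$
The radial volume element of $\mathbb R^{\beta m}$ is $\pi^{\beta m/2}t^{\beta m/2-1}\,dt/\Gamma(\frac\beta2m)$. Dividing by it shows that $\mathbf w$ has density $\gamma_d(1-\|\mathbf w\|^2)^b$ on $\|\mathbf w\|<1$.

The linear map $\mathbf w\mapsto\mathbf z=\mathbf S^{1/2}\mathbf w$ has real Jacobian $(\det\mathbf S)^{\beta/2}$. Moreover,
$$
\mathbf S-\mathbf z\mathbf z^\dagger=\mathbf S^{1/2}(\mathbf I-\mathbf w\mathbf w^\dagger)\mathbf S^{1/2}.
$$
This matrix has determinant $(1-\|\mathbf w\|^2)\det\mathbf S$, and it is positive definite exactly when $\|\mathbf w\|<1$. Substitution gives (7). ∎

#### 2) The telescoping product

Generate $\mathbf U=[\mathbf u_1,\dots,\mathbf u_p]$ as in Section II-A, and put $\mathbf Z=\mathbf T\mathbf U=[\mathbf z_1,\dots,\mathbf z_p]$. For $0\le k\le p$, define
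$$
\mathbf S_k=\mathbf I_m-\sum_{j\le k}\mathbf z_j\mathbf z_j^\dagger,\qquad a_k=\tfrac\beta2(q-k+1)-1.
$$

Let $1\le k\le p$, and suppose that $\mathbf S_{k-1}\succ0$ almost surely, as is true for $k=1$. Condition on $\mathbf u_1,\dots,\mathbf u_{k-1}$, and let the columns of $\mathbf W$ be an orthonormal basis of their orthogonal complement. Then $\mathbf z_k=\mathbf T\mathbf W\mathbf v$, where $\mathbf v$ is uniform on the unit sphere of $\mathbb L^{n-k+1}$, and
$$
(\mathbf T\mathbf W)(\mathbf T\mathbf W)^\dagger=\mathbf T\Big(\mathbf I_n-\sum_{j<k}\mathbf u_j\mathbf u_j^\dagger\Big)\mathbf T^\dagger=\mathbf S_{k-1}.
$$
Since $k\le q$, we have $n-k+1>m$. Lemma 1 therefore applies, with $b=a_k$ and $b+\beta/2=a_{k-1}$. The conditional density of $\mathbf z_k$ is
$$
\gamma_{n-k+1}\,\frac{(\det\mathbf S_k)^{a_k}}{(\det\mathbf S_{k-1})^{a_{k-1}}}\qquad\text{on }\{\mathbf S_k\succ0\}. \tag{8}
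$$
In particular $\mathbf S_k\succ0$ almost surely, so (8) holds for every $k$ by induction.

Expression (8) depends on the conditioning only through $\mathbf z_1,\dots,\mathbf z_{k-1}$. The density of $\mathbf Z$ is thus the product of (8) over $k=1,\dots,p$, and this product telescopes. The matrices $\mathbf S_k$ decrease with $k$, so the last support condition implies all the others. Since $\mathbf S_0=\mathbf I$, $\mathbf S_p=\mathbf I-\mathbf Z\mathbf Z^\dagger$ and $a_p=a$, the density of $\mathbf Z$ is
$$
\Big(\prod_{k=1}^p\gamma_{n-k+1}\Big)\det(\mathbf I-\mathbf Z\mathbf Z^\dagger)^a\qquad\text{on }\{\mathbf I-\mathbf Z\mathbf Z^\dagger\succ0\}. \tag{9}
$$

#### 3) The Euclidean ball

By (2), $\mu(B(\delta))=\Pr(\|\mathbf Z\|\le\delta)$. For $\delta\le1$, the open ball $\|\mathbf Z\|<\delta$ lies inside the set in (9), because the eigenvalues of $\mathbf Z\mathbf Z^\dagger$ are nonnegative and sum to $\|\mathbf Z\|^2$. This ball has volume $\pi^{N/2}\delta^N/\Gamma(\frac N2+1)$, and
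$$
\frac{\pi^{N/2}}{\Gamma(\frac N2+1)}\prod_{k=1}^p\gamma_{n-k+1}=c_{n,p,q,\beta}.
$$
Integrating (9) over the ball, with $\mathbf Z=\delta\mathbf X$, proves (6).

Finally, let $s=\delta^2\|\mathbf X\|^2$. The eigenvalues $\lambda_i$ of $\delta^2\mathbf X\mathbf X^\dagger$ lie in $[0,1)$ and sum to $s$, so
$$
1-s\le\prod_i(1-\lambda_i)=\det(\mathbf I-\delta^2\mathbf X\mathbf X^\dagger)\le e^{-s}. \tag{10}
$$
For $s\le1/4$, both $(1-s)^a$ and $e^{-as}$ equal $1-as+O(s^2)$, with a constant depending only on $a$. Since $\Pr(\|\mathbf X\|\le r)=r^N$ for $0\le r\le1$, we have $\mathrm E\|\mathbf X\|^2=N/(N+2)$. Hence, for $\delta\le1/2$,
$$
\mathrm E\big[\det(\mathbf I-\delta^2\mathbf X\mathbf X^\dagger)^a\big]=1-\frac{aN}{N+2}\,\delta^2+O(\delta^4).
$$
Together with (6), this is (3). For $1/2<\delta\le1$, (3) holds trivially with a constant depending on $n,p,q,\beta$. ∎

### B. Proof of Theorem 2

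Let $F(t)=\mu(B(\sqrt t))$. For any code of size $K$,
$$
D(\mathcal C)=\int_0^p\Pr\Big(\min_{P\in\mathcal C}d_c^2(P,Q)>t\Big)\,dt.
$$
By the union bound, the integrand is at least $(1-KF(t))_+$. Its average over $K$ independent uniform codewords is $(1-F(t))^K\le e^{-KF(t)}$. Therefore
$$
\int_0^p(1-KF(t))_+\,dt\le D^*(K)\le\int_0^pe^{-KF(t)}\,dt.
$$

Substitute $t=\varepsilon x$ with $\varepsilon=(cK)^{-2/N}$. Theorem 1 gives $KF(\varepsilon x)\to x^{N/2}$ for each $x>0$. Since $F$ is nondecreasing, it also gives a constant $\kappa>0$ such that $F(t)\ge\kappa c\,t^{N/2}$ on $[0,p]$. Both integrands are thus dominated by $e^{-\kappa x^{N/2}}$. After division by $\varepsilon$, the two bounds converge to
$$
\int_0^1(1-x^{N/2})\,dx=\frac N{N+2}\qquad\text{and}\qquad\int_0^\infty e^{-x^{N/2}}\,dx=\frac2N\,\Gamma\Big(\frac2N\Big).\qquad∎
$$
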